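# On the Moments Needed by Multivariate Rank Regression with a Least Squares Start

Claude

*Autonomous unpublished manuscript*

**Abstract:** The transformed-retransformed rank and generalized rank estimates of Salman and McKean (2013) apply robust univariate fits in coordinates computed from least squares residuals. The tail condition that this start imposes on the slope estimates is determined. The setting is that of Wilcoxon scores, a fixed weight function, continuous random regressors with four moments, and errors whose projections have bounded Fisher information. It is shown that a finite error moment of order $\gamma$ guarantees consistency if and only if $\gamma\ge 2-\sqrt2$ for two responses, and if and only if $\gamma\ge 2/3$ for three or more. The exact worst-case rate is found for every tail index below one. For elliptical errors no moment is needed, and the standardized estimate remains asymptotically normal. It is also shown that, except in small samples, one outlying response vector breaks down both estimates. Fitting along the principal axes of the same scatter matrix removes this breakdown and the moment condition.

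**Keywords:** Breakdown point; GR-estimators; Heavy tails; Least squares; R-estimators; Stable laws; Tyler's scatter matrix; Wilcoxon.

## 1 Introduction

Consider $n$ observations on $d\ge2$ responses and $p\ge1$ regressors, related by

$$Y=XB+\mathcal E. \tag{1.1}$$

The rows of $X$ are $w_i'=(1,x_i')$ and the rows of $\mathcal E$ are the errors $\varepsilon_i'$. Our interest is in the $p\times d$ matrix of slopes $B_1$, which is $B$ without its first row.

The univariate Wilcoxon slope estimate is $\sqrt n$-consistent without any moment condition on the errors. So is the generalized rank (GR) estimate of Sievers (1983) and Naranjo and Hettmansperger (1994). Davis and McKean (1993) fitted (1.1) by ranks one response at a time, which loses efficiency when the responses are strongly correlated. Chakraborty and Chaudhuri (1997) and Chakraborty (1999) recovered efficiency by fitting in coordinates built from a selected subset of the data and transforming back.

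Salman and McKean (2013) avoided the selection of a subset. Their coordinates come from a triangular factor of Tyler's (1987) scatter matrix of the least squares (LS) residuals. They obtained normal limits for the resulting TRR and TRGR estimates when the errors have a covariance matrix, and they state that TRGR has positive breakdown. Their simulations include Cauchy errors, and only there did the LS start have a visible effect. This raises a question. The rank fits need no moments and neither does Tyler's matrix, whereas LS needs one. How many does their composition need?

The related theory that we know of assumes that the preliminary step is consistent. For example, Möttönen, Nordhausen, Oja and Radojicic (2023) require a $\sqrt n$-consistent scatter matrix for transformed spatial rank estimates. Ding, Jiang, Li and Xue (2026) require a consistent pilot for optimal transport rank regression. On the side of robustness, Chakraborty and Chaudhuri (1999) obtained high breakdown by choosing the coordinates robustly. Dümbgen and Tyler (2005) showed that Tyler's functional has breakdown point $1/d$ at smooth distributions with known center. These results do not cover a transformation computed from a diverging fit.

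In this paper we answer the question for Wilcoxon scores, under the regularity conditions A1–A4 of Section 4. The smallest moment order that guarantees consistency of the slopes is $2-\sqrt2$ if $d=2$ and $2/3$ if $d\ge3$. The smallest that guarantees $\sqrt n$-consistency is one. Both statements follow from matching upper and lower bounds on the rate. In the least favorable example, merely reordering the responses can turn a divergent estimate into a $\sqrt n$-consistent one. A difference between two and three dimensions was also found by Bickel (1964), for the efficiency of componentwise estimates at nearly singular normal laws.

We also prove that elliptical errors need no moments at all, and that the breakdown point of both TRR and TRGR is $1/n$ outside small samples. Section 2 defines the estimators and Section 3 describes the least favorable example. Section 4 states the results, including a simple repair. The proofs are in the Appendix.

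## 2 The TRR and TRGR Estimators

The estimators are computed in three steps.

1. **Transformation Step.** Compute a matrix $\hat A$, with rows $\hat a_1',\dots,\hat a_d'$, from the LS residuals.
2. **Estimation Step.** Compute the univariate slope estimates $W(Y\hat a_j)$, $j=1,\dots,d$.
3. **Retransformation Step.** Set

$$\hat B_1=\big(W(Y\hat a_1),\dots,W(Y\hat a_d)\big)(\hat A')^{-1}. \tag{2.1}$$

We write $|\cdot|$ for the Euclidean or operator norm and $e_j$ for the coordinate vectors of $\mathbb R^d$.

### 2.1 Transformation Step

Let $P$ be a law on $\mathbb R^d\setminus\{0\}$ with $P(L)<\dim(L)/d$ for every subspace $L$ with $0<\dim L<d$. There is then a unique positive definite matrix $V(P)$ of determinant one that solves

$$V=d\int \frac{rr'}{r'V^{-1}r}\,dP(r). \tag{2.2}$$

A nonsingular map $r\mapsto Gr$ changes $V$ to a multiple of $GVG'$. If $P_n\to P$ weakly, then $V(P_n)$ exists for large $n$ and tends to $V(P)$, any mass of $P_n$ at the origin being discarded. See Dümbgen, Pauly and Schweizer (2015, Sections 4 and 6).

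Let $\hat V$ be this matrix for the empirical law of the LS residuals. Then $\hat A$ is the upper triangular matrix with positive diagonal and $\hat A_{11}=1$ for which $\hat A\hat V\hat A'$ is a multiple of $I$.

### 2.2 R- and GR-Estimation Step

Given weights $0<b_i\le1$ that depend only on $X$, and a response vector $z\in\mathbb R^n$, let $W(z)$ minimize

$$\sum_{i<j}b_ib_j\,|z_i-z_j-\beta'(x_i-x_j)| \tag{2.3}$$

over $\beta\in\mathbb R^p$. The choice $b_i\equiv1$ gives TRR with Wilcoxon scores, and other weights give TRGR.

The minimizers form a polytope that varies continuously with $z$ in the Hausdorff metric (Mangasarian and Shiau, 1987). If there is more than one, we take the Steiner point of this polytope, which is the midpoint when $p=1$. Then $W$ is continuous, regression equivariant, and satisfies $W(cz)=cW(z)$ for real $c$.

### 2.3 Equivariance Properties

**Lemma 2.1.** *The estimate (2.1) is unchanged if the rows of $\hat A$ are multiplied by nonzero constants. It is regression equivariant. If $G$ is nonsingular and upper triangular, then $\hat B_1(YG')=\hat B_1(Y)G'$.*

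*Proof.* The first claim follows from $W(cz)=cW(z)$. Thus any nonsingular upper triangular $A$ that makes $A\hat VA'$ diagonal may be used in (2.1). Adding a regression term to $Y$ does not change the residuals, which gives the second claim. For $YG'$ we may use $\hat AG^{-1}$, which gives the third. ∎

We write $\hat U$ for the version of $\hat A$ with unit diagonal and call it the *unit factor* of $\hat V$.

## 3 Example

Fix $0<\alpha<1$. Let $P_\alpha$ be the error law with characteristic function

$$\exp\{-|t_1|^\alpha-(t_2^2+\dots+t_d^2)^{1/2}\}. \tag{3.1}$$

The first error is symmetric $\alpha$-stable. The others are spherical Cauchy and independent of it. Thus $P(|\varepsilon|>t)$ is of exact order $t^{-\alpha}$.

The following informal account explains the rates proved below. The LS error has order $s_n=n^{1/\alpha-1}$ in the first response and order one in the others. All columns of residuals therefore contain sizable linear functions of the same regressors. Tyler's matrix reads this as dependence, and the first row of $\hat U$ becomes of order $s_n$.

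For $d=2$, write that row as $(1,c)$ and let $Y_1,Y_2$ be the columns of $Y$. The first column of $\hat B_1$ is

$$c\,\{W(Y_2+Y_1/c)-W(Y_2)\}.$$

The two fits nearly cancel. What remains comes from the roughly $n|c|^{-\alpha}$ cases whose first error exceeds $|c|$, so the estimation error has order $|c|^{1-\alpha/2}n^{-1/2}$. For $d\ge3$, three or more different directions are combined. Since rank fits are not additive, no such cancellation occurs, and the error has order $s_nn^{-1/2}$.

**Table 1:** Exponent of $n$ in the slope error under $P_\alpha$

| $\alpha$ | LS | TRR and TRGR, $d=2$ | TRR and TRGR, $d\ge3$ | Stable response listed last |
|---|---|---|---|---|
| 3/4 | 0.333 | −0.292 | −0.167 | −0.5 |
| 2/3 | 0.500 | −0.167 | 0 | −0.5 |
| $2-\sqrt2$ | 0.707 | 0 | 0.207 | −0.5 |
| 1/2 | 1.000 | 0.250 | 0.500 | −0.5 |

## 4 Theory

For $a\ne0$, let $F_a$ and $f_a$ be the distribution function and density of $a'\varepsilon$. We use the following conditions.

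- **A1.** The $x_i$ are iid with a density on $\mathbb R^p$, and $E|x|^4<\infty$.
- **A2.** The $\varepsilon_i$ are iid with a density on $\mathbb R^d$, and are independent of the $x_i$.
- **A3.** The densities $f_u$, $|u|=1$, are absolutely continuous, with Fisher information at most some $I_0<\infty$.
- **A4.** $b_i=b(x_i)$ for a fixed measurable function $b$ with $0<b\le1$.

No symmetry is assumed. The law $P_\alpha$ satisfies A3. Indeed, $u'\varepsilon$ is a sum of independent stable and Cauchy terms, one of which has scale at least $2^{-1/2}$. Stable laws have finite Fisher information (DuMouchel, 1973), and convolution does not increase it.

### 4.1 The Transformation and the Univariate Fits

Let $\Delta_n=\hat B_{LS}-B$ and $\kappa(A)=|A|\,|A^{-1}|$. The first lemma takes the place of consistency of $\hat A$.

**Lemma 4.1.** *Under A1 and A2, $\kappa(\hat A)/(1+|\Delta_n|)=O_p(1)$.*

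Put $\bar b=Eb(x)$, $\mu=E\{b(x)x\}/\bar b$, $M=E\{b(x)(x-\mu)(x-\mu)'\}$ and $\nu_a=\int f_a^2$. Define

$$\ell(x)=M^{-1}b(x)(x-\mu),\qquad h_a(\varepsilon)=\frac{F_a(a'\varepsilon)-1/2}{\nu_a},\qquad G_n(a)=\frac1{\sqrt n}\sum_{i=1}^n\ell(x_i)h_a(\varepsilon_i).$$

Then $E\ell=0$, and $\Omega=E\ell\ell'$ is positive definite. Let $\hat\beta(a)=W(\mathcal Ea)$ be the error of the univariate fit in direction $a$.

**Lemma 4.2.** *Assume A1–A4, and let $\mathcal K\subset\mathbb R^d\setminus\{0\}$ be compact. Then*

$$\sup_{a\in\mathcal K}|\hat\beta(a)-n^{-1/2}G_n(a)|=O_p(n^{-1}\sqrt{\log n}).$$

*Moreover, $G_n$ converges weakly on $\mathcal K$ to a centered Gaussian process with continuous paths and covariance $E(h_ah_c)\,\Omega$.*

For a fixed direction, second-order linearity of Wilcoxon statistics is known; see Omelka (2007). We need uniformity because the directions are random and the remainder will be multiplied by $s_n$.

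### 4.2 Exact Rates and Critical Moments

For $0<\alpha<1$ define

$$\rho_d(\alpha)=\begin{cases}1/\alpha+\alpha/2-2,&d=2,\\ 1/\alpha-3/2,&d\ge3.\end{cases}$$

**Theorem 4.1.** *Assume A1–A4, and let $0<\alpha<1$.*

1. *If $P(|\varepsilon|>t)=O(t^{-\alpha})$, then $\hat B_1-B_1=O_p(n^{\rho_d(\alpha)})$. If $P(|\varepsilon|>t)=o(t^{-\alpha})$, the same holds with $o_p$.*
2. *If the errors have law $P_\alpha$, there is an $\eta>0$ such that*
$$\liminf_{n\to\infty}P\big(|\hat B_1-B_1|>\eta\, n^{\rho_d(\alpha)}\big)>0.$$
3. *If the errors have law $P_\alpha$ and the first response is moved to the last position, then $\hat B_1-B_1=O_p(n^{-1/2})$.*

**Corollary 4.1.** *Fix any regressor law and weight function satisfying A1 and A4, and let $\gamma>0$. Consider all error laws satisfying A2, A3 and $E|\varepsilon|^\gamma<\infty$. The estimate $\hat B_1$ is consistent at all of them if and only if*

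$$\gamma\ge2-\sqrt2\quad(d=2),\qquad\qquad \gamma\ge2/3\quad(d\ge3).$$

*It is $\sqrt n$-consistent at all of them if and only if $\gamma\ge1$.*

### 4.3 Elliptical Errors

For a nonsingular $A$ with rows $a_j'$, let $T(A)$ be diagonal with entries $1/(\sqrt{12}\,\nu_{a_j})$. Let $S(A)$ be the Spearman correlation matrix of $A\varepsilon$. These are the population matrices in Salman and McKean's covariance formula.

**Theorem 4.2.** *Assume A1–A4, and let the errors be elliptically symmetric. Then $\hat B_1-B_1=O_p(n^{-1/2})$, and*

$$\sqrt n\;\Omega^{-1/2}(\hat B_1-B_1)\,\hat A'\,T(\hat A)^{-1}S(\hat A)^{-1/2}$$

*converges in law to a $p\times d$ matrix of independent standard normal variables.*

No error moment is assumed, and $\hat A$ is not required to converge. In particular, the theorem covers TRR under the Cauchy errors of Salman and McKean's simulation. There the LS start does not affect the rate, and the normal approximation holds with the covariance evaluated at the realized transformation.

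### 4.4 Breakdown

**Theorem 4.3.** *Let the $x_i$ be iid with a density, assume A2, and let $n\ge p+d+1$. Let the weights $b_i\in(0,1]$ be any functions of $X$. Almost surely on the event $\sum_i b_i>p(p+1)$, there is a case $i$ such that $|\hat B_1|$ can be made arbitrarily large by changing only the $i$th row of $Y$.*

The weights may be the high breakdown weights used by Salman and McKean. Under these conditions the replacement breakdown point of TRGR, like that of TRR, is therefore $1/n$. This does not conflict with their bounded influence function, which is computed for a given transformation.

### 4.5 Fitting Along Principal Axes

Let $o_1,\dots,o_d$ be orthonormal eigenvectors of the same $\hat V$, or any orthonormal basis if $\hat V$ does not exist. Define

$$\tilde B_1=\sum_{j=1}^dW(Yo_j)\,o_j'.$$

This is (2.1) with the spectral factor of $\hat V^{-1}$ in place of the triangular one. Univariate robust estimation along estimated principal axes is a familiar device; see Maronna and Zamar (2002).

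**Theorem 4.4.** *Under A1–A4, $\tilde B_1-B_1=O_p(n^{-1/2})$. Further, there is a $\delta>0$ such that almost surely, for all large $n$, $\tilde B_1$ stays bounded when at most $\delta n$ rows of $Y$ are changed arbitrarily.*

## 5 Conclusion

Under A1–A4, the TRR and TRGR slopes inherit a definite part of the moment requirement of least squares. It is $2-\sqrt2$ of a moment for two responses and two thirds of a moment for more. The requirement disappears under elliptical symmetry, so a simulation with elliptical errors cannot reveal it. It also disappears, together with the breakdown under one response outlier, when the triangular factor is replaced by principal axes.

We have not treated the intercept or scores other than Wilcoxon. Estimated weights are covered only by Theorem 4.3.

## Appendix

By regression equivariance we take $B=0$. The letter $K$ denotes a finite constant that may change from line to line. We put $Q_n=X'X/n$ and $Q=Eww'$, so that $Q_n\to Q>0$ almost surely.

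### A.1 General Position

The following statements hold almost surely.

**(G1)** *Let $n\ge p+d+1$ and $H=X(X'X)^{-1}X'$. Any $d$ rows of $I-H$ are linearly independent, and every off-diagonal entry of $H$ is nonzero.*

A dependence among $d$ rows would give a nonzero vector $X\theta$ vanishing at $n-d\ge p+1$ cases. This is impossible because any $p+1$ of the $w_i$ are linearly independent. Also, for $k\ne i$, $H_{ki}$ is a positive multiple of $w_k'(\sum_{l\ne k}w_lw_l')^{-1}w_i$, which is nonzero because $x_k$ has a density.

By A2 it follows that any $d$ LS residuals are linearly independent. A proper subspace $L$ then has empirical mass at most $\dim(L)/n$, so $\hat V$ exists.

**(G2)** *Among $n$ iid points with a density on $\mathbb R^m$, no nonzero linear functional has more than $m(m-1)/2$ tied pairs.*

The differences along the edges of any forest with $m$ edges have a joint density, so they are linearly independent. A spanning forest of the graph of ties therefore has at most $m-1$ edges, which gives the bound.

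### A.2 Proof of Lemma 4.1

Let $\xi_i=(\varepsilon_i',w_i')'$. If $C$ is a $d\times(d+p+1)$ matrix of rank $d$, the law of $C\xi$ gives no mass to proper subspaces. Let $V(C)$ be its Tyler matrix, and let $V_n(C)$ be that of $C\xi_1,\dots,C\xi_n$.

Almost surely the empirical law of the $\xi_i$ converges weakly. On this event, whenever $C_n\to C$, the empirical law of the $C_n\xi_i$ converges weakly to the law of $C\xi$. By Section 2.1, $V_n(C_n)\to V(C)$, and $V(\cdot)$ is continuous. Hence, almost surely,

$$V_n(C)\to V(C)\quad\text{uniformly on compact sets of matrices of rank }d. \tag{A.1}$$

For a $(p+1)\times d$ matrix $\Delta$, put

$$N(\Delta)=(I+\Delta'\Delta)^{1/2},\qquad C(\Delta)=N(\Delta)^{-1}(I,\,-\Delta').$$

Every $C(\Delta)$ lies in the compact set $\{C:CC'=I\}$. The LS residuals are $N(\Delta_n)C(\Delta_n)\xi_i$, so

$$\hat V\propto N(\Delta_n)\,V_n(C(\Delta_n))\,N(\Delta_n).$$

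By (A.1), the middle factor eventually has condition number at most $K$. Thus $\kappa(\hat A)^2=\kappa(\hat V)\le K(1+|\Delta_n|^2)$. ∎

### A.3 Proof of Lemma 4.2

We use these facts on Euclidean classes, that is, classes with polynomial uniform covering numbers relative to an envelope.

- A fixed function times the signs of the members of a finite-dimensional function space is Euclidean. The property survives sums, bounded scalar factors, multiplication by a fixed function, and integration over an argument (Nolan and Pollard, 1987; Sherman, 1994).
- A Euclidean class with square integrable envelope is Donsker. The expected supremum of an empirical process is at most a constant times the $L^2$ norm of the envelope times the uniform entropy integral (van der Vaart and Wellner, 1996, Theorems 2.5.2 and 2.14.1).
- A degenerate second-order U-process over a Euclidean class with square integrable envelope is uniformly $O_p(1/n)$ (Sherman, 1994, Corollary 4).

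*The limit process.* For $|u|=1$, A3 gives $\sup f_u\le\int|f_u'|\le\sqrt{I_0}$. If $P(|\varepsilon|\le t_0)\ge1/2$, the Cauchy–Schwarz inequality gives $\nu_u\ge1/(8t_0)$. By scaling, similar bounds hold on $\mathcal K$. For $a,c\in\mathcal K$ and $s>0$,

$$\|F_a-F_c\|_\infty\le Ks+P(|a-c|\,|\varepsilon|>s). \tag{A.2}$$

Integration by parts gives $\nu_a-\nu_c=-\int(F_a-F_c)(f_a'+f_c')$. Therefore, uniformly in $\varepsilon$,

$$h_a(\varepsilon)-h_c(\varepsilon)=\frac{F_c(a'\varepsilon)-F_c(c'\varepsilon)}{\nu_c}+O(\|F_a-F_c\|_\infty). \tag{A.3}$$

In particular, $a\mapsto h_a$ is continuous in $L^2$. Since $2F_a(a'y)-1=E\operatorname{sgn}\{a'(y-\varepsilon)\}$, the class $\{\ell h_a:a\in\mathcal K\}$ is Euclidean with envelope $K|\ell|$. The weak convergence follows.

*The expansion.* By homogeneity it suffices to treat unit vectors $u$. Let

$$J_n(u,\beta)=\binom n2^{-1}\sum_{i<j}b_ib_j(x_i-x_j)\operatorname{sgn}\{u'(\varepsilon_i-\varepsilon_j)-\beta'(x_i-x_j)\}.$$

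Then $-J_n$ is a positive multiple of a subgradient of (2.3). The projection of its kernel is

$$g_{u,\beta}(x,\varepsilon)=E_{x_2}\big[b(x)b(x_2)(x-x_2)\{2F_u(u'\varepsilon-\beta'(x-x_2))-1\}\big].$$

It satisfies $g_{u,0}=2\bar b\nu_uM\ell h_u$ and $|g_{u,\beta}-g_{u,0}|\le K|\beta|(1+|x|)^2$.

The density of $u'(\varepsilon_1-\varepsilon_2)$ is symmetric, equals $\nu_u$ at zero, and has Lipschitz constant at most $I_0$. Hence

$$Eg_{u,\beta}=-4\bar b\nu_uM\beta+O(|\beta|^2),$$

uniformly in $u$. Hoeffding's decomposition and the facts above give, uniformly in $(u,\beta)$,

$$J_n(u,\beta)=Eg_{u,\beta}+\frac2n\sum_i\{g_{u,\beta}(x_i,\varepsilon_i)-Eg_{u,\beta}\}+O_p(1/n), \tag{A.4}$$

and the middle term is uniformly $O_p(n^{-1/2})$.

For large $L$ and $n$, it follows that $\beta'J_n(u,\beta)<0$ for all $u$ and all $|\beta|=L/\sqrt n$, with probability close to one. By convexity, $\sup_u|\hat\beta(u)|=O_p(n^{-1/2})$.

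The class $\{g_{u,\beta}-g_{u,0}:|\beta|\le L/\sqrt n\}$ has envelope $Kn^{-1/2}(1+|x|)^2$. Relative to this envelope, its covering numbers at radius $\eta$ are polynomial in $\sqrt n/\eta$, so its entropy integral is $O(\sqrt{\log n})$. Thus (A.4) becomes

$$J_n(u,\beta)=4\bar b\nu_uM\{n^{-1/2}G_n(u)-\beta\}+O_p(n^{-1}\sqrt{\log n}),$$

uniformly over $u$ and $|\beta|\le L/\sqrt n$.

At $\beta=\hat\beta(u)$, zero is a subgradient, so $|J_n|$ is bounded by the contribution of the tied pairs. By (G2) with $m=p+d$, this is at most $Kn^{-2}\max_i|x_i|=o_p(1/n)$ for all $u$ at once. The expansion follows. ∎

### A.4 Proof of Theorem 4.1(1)

By independence, $P(|w||\varepsilon|>t)=O(t^{-\alpha})$. The probability that some $|w_i||\varepsilon_i|$ exceeds $Ln^{1/\alpha}$ is at most $KL^{-\alpha}$. The sum of the terms not exceeding that level has mean at most $KL^{1-\alpha}n^{1/\alpha}$. Hence $\Delta_n=O_p(s_n)$, where $s_n=n^{1/\alpha-1}$.

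If the error tail is $o(t^{-\alpha})$, so is that of $|w||\varepsilon|$, by dominated convergence, and the same truncation gives $\Delta_n=o_p(s_n)$. By Lemma 4.1, $\kappa(\hat A)$ is $O_p(s_n)$ or $o_p(s_n)$ accordingly.

*The case $d\ge3$.* Since $\hat B_1=\sum_j\hat\beta(\hat a_j)(\hat A^{-1}e_j)'$, we have for every $d$

$$|\hat B_1|\le d\,\kappa(\hat A)\sup_{|u|=1}|\hat\beta(u)|. \tag{A.5}$$

For $d\ge3$ we have $s_nn^{-1/2}=n^{\rho_d(\alpha)}$, which proves the claim.

*The case $d=2$.* Let $|a-c|\le\theta\le K$. Taking $s=\theta^{\alpha/(1+\alpha)}$ in (A.2) gives

$$\|F_a-F_c\|_\infty\le K\theta^{\alpha/(1+\alpha)}, \tag{A.6}$$

and $\alpha/(1+\alpha)>\alpha/2$. By (A.3),

$$|h_a-h_c|\le\omega_\theta(\varepsilon):=K\{\min(1,\theta|\varepsilon|)+\theta^{\alpha/2}\},\qquad E\omega_\theta^2\le K\theta^\alpha. \tag{A.7}$$

Consider the class $\{\ell\,(h_{(t,1)}-h_{(0,1)}):|t|\le\theta\}$, with $\theta\le1$. Its envelope has $L^2$ norm at most $K\theta^{\alpha/2}$. Applying (A.7) on a grid covers each coordinate of the class by $K\eta^{-2/\alpha}$ brackets of size $\eta\theta^{\alpha/2}$, for $0<\eta\le1$. The expected supremum of an empirical process is at most a constant times its bracketing entropy integral up to the norm of the envelope (van der Vaart, 1998, Corollary 19.35). Hence

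$$E\sup_{|t|\le\theta}|G_n(t,1)-G_n(0,1)|\le K\theta^{\alpha/2}. \tag{A.8}$$

Let $(1,c)$ be the first row of $\hat A$, so that $|c|\le\kappa(\hat A)$. The second column of $\hat B_1$ is $\hat\beta(0,1)=O_p(n^{-1/2})$. The first is $\hat\beta(1,c)-c\hat\beta(0,1)$, which is $O_p(n^{-1/2})$ uniformly over $|c|\le1$. For $|c|>1$ it equals $c\{\hat\beta(1/c,1)-\hat\beta(0,1)\}$.

Apply Lemma 4.2, and sum (A.8) over the ranges $2^{j-1}<|c|\le2^j$. For any constants $k_n\ge1$, this gives

$$\sup_{|c|\le k_n}|\hat\beta(1,c)-c\hat\beta(0,1)|=O_p\big(n^{-1/2}k_n^{1-\alpha/2}+k_nn^{-1}\sqrt{\log n}\big).$$

Now

$$n^{-1/2}s_n^{1-\alpha/2}=n^{\rho_2(\alpha)},\qquad s_nn^{-1}\sqrt{\log n}=o(n^{\rho_2(\alpha)}). \tag{A.9}$$

For the $O_p$ statement take $k_n$ to be a large multiple of $s_n$. For the $o_p$ statement take $k_n=o(s_n)$ with $P(\kappa(\hat A)>k_n)\to0$. ∎

### A.5 Proofs of Theorem 4.1(2), (3) and Corollary 4.1

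**Step 1: The limit of the LS fit.** Let $D_n=\operatorname{diag}(s_n^{-1},1,\dots,1)$, $D=\operatorname{diag}(0,1,\dots,1)$ and $Z_n=\Delta_nD_n$. Then $Q_nZ_n=n^{-1}\sum_iw_i\varepsilon_i'D_n$.

Write a $(p+1)\times d$ matrix argument as $(\theta,\Theta)$, where $\theta$ is its first column. Conditioning on $X$ and using (3.1), the characteristic function of $Q_nZ_n$ tends to

$$\exp\{-E|\theta'w|^\alpha-E|\Theta'w|\}.$$

This function is positive. It is integrable because $E|\theta'w|^\alpha\ge|\theta|^\alpha/K$ and $E|\Theta'w|\ge|\Theta|/K$. So $Z_n$ converges in law to some $Z$ whose density is continuous and positive near the origin. The law of $Z$ is infinitely divisible with no Gaussian component.

The LS residuals multiplied by $D_n$ are $(D_n,-Z_n')\xi_i$. Let $U_n$ be the unit factor of their Tyler matrix. If the first column of $z$ is nonzero, then $(D,-z')$ has rank $d$. Let $U(z)$ be the unit factor of $V((D,-z'))$; it is continuous in $z$. By (A.1),

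$$U_n=U(Z_n)+o_p(1).$$

Let $u_j'$ denote the rows of a unit factor and $R$ its inverse. By Lemma 2.1, we may use $U_nD_n$ in (2.1). The first column of the estimate is therefore

$$\hat B_1e_1=s_n\sum_{j=1}^dR_{1j}\,\hat\beta(D_nu_j), \tag{A.10}$$

with $u_j$ and $R$ taken from $U_n$.

**Step 2: A set of limits at which $R$ does not vanish.** Choose $z_0$ with all columns equal to some $\zeta\ne0$, so small that the density of $Z$ is positive near $z_0$. Then

$$(D,-z_0')\xi=(m,y')',\qquad m=-\zeta'w,\qquad y=\varepsilon^*+m\mathbf 1.$$

Here $\varepsilon^*$ is the Cauchy part of the error, and $m\ne0$ almost surely. The coordinates of $y$ are exchangeable given $m$. So the Tyler matrix $V$ has $V_{12}=\dots=V_{1d}=v$, say, and $V_{22}=\dots=V_{dd}$.

We claim that $v\ne0$. Otherwise $q(m,y)=(m,y')V^{-1}(m,y')'$ is even in $y$, and (2.2) gives $E\{m\mathbf 1'y/q(m,y)\}=0$. Let $g$ be the density of $\varepsilon^*$. Symmetrizing in $y$, this expectation equals

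$$\frac12E\int\frac{m\mathbf 1'y}{q(m,y)}\{g(y-m\mathbf 1)-g(y+m\mathbf 1)\}\,dy.$$

Since $g$ is strictly decreasing in the norm of its argument, the term in braces has the sign of $m\mathbf 1'y$. The expectation is thus positive, a contradiction.

Write $V=R\Lambda R'$ with $\Lambda$ diagonal. Then $R_{1d}=v/V_{dd}\ne0$. If $d\ge3$, we also have

$$R_{1,d-1}\Lambda_{d-1,d-1}=v\,(1-V_{d-1,d}/V_{dd})\ne0,$$

because $V$ is positive definite and $V_{d-1,d-1}=V_{dd}$. Fix an open ball $\mathcal N$ about $z_0$ on whose closure $U(z)$ is defined and these entries of $R(z)$ remain nonzero. We have $P(Z\in\mathcal N)>0$.

**Step 3: Asymptotic independence.** Suppose that other row sums of iid functions of $(x_i,\varepsilon_i)$ have a normal limit. Every subsequential joint limit of these sums and $Q_nZ_n$ is infinitely divisible. Its Lévy measure is carried by the coordinates of $QZ$, since the other marginal is normal. Its Gaussian covariance is carried by the other coordinates, since $QZ$ has no Gaussian component. The Lévy–Khintchine exponent therefore splits, and the two limits are independent. The same holds for weakly convergent processes, through their finite-dimensional laws.

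**Step 4: The case $d\ge3$.** The identity $RU=I$ gives

$$Du_1=-\sum_{j\ge2}R_{1j}u_j,\qquad Du_j=u_j\quad(j\ge2).$$

For $z\in\mathcal N$, these vectors stay in a compact set that excludes zero. Let $G$ be the limit process of Lemma 4.2, which is independent of $Z$ by Step 3. By (A.10), on $\{Z_n\in\mathcal N\}$,

$$n^{-\rho_d(\alpha)}\hat B_1e_1=\sum_jR_{1j}(Z_n)\,G_n(Du_j(Z_n))+o_p(1).$$

Given $Z=z\in\mathcal N$, the limit of this sum is normal with covariance $\sigma^2(z)\Omega$, where $\sigma^2(z)=E(\sum_jR_{1j}h_{Du_j})^2$.

We show that $\sigma(z)>0$. The variables $t_j=u_j'\varepsilon$, $j\ge2$, have a positive density on $\mathbb R^{d-1}$. For $j\ge2$, $h_{u_j}$ is a continuous function of $t_j$ alone. Also $h_{Du_1}=\psi(\sum_{j\ge2}R_{1j}t_j)$, where $\psi$ is continuous, bounded and not constant.

If $\sigma(z)=0$, then $\psi(\sum_{j\ge2} R_{1j}t_j)$ is everywhere a sum of functions of the separate $t_j$. Since $R_{1,d-1}$ and $R_{1d}$ are nonzero, this forces $\psi(s+t)+\psi(0)=\psi(s)+\psi(t)$ for all $s,t$. Then $\psi$ is affine, which is impossible. The portmanteau theorem now gives part 2 for $d\ge3$.

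**Step 5: The case $d=2$.** Write $u_1=(1,c)'$. For $z\in\mathcal N$, both $c=-R_{12}$ and $1/c$ are bounded, say by $L/2$. Put

$$H_n(t)=s_n^{\alpha/2}\{G_n(t/s_n,1)-G_n(0,1)\},\qquad |t|\le L.$$

By (A.10), Lemma 4.2 and (A.9), on $\{Z_n\in\mathcal N\}$,

$$n^{-\rho_2(\alpha)}\hat B_1e_1=c_nH_n(1/c_n)+o_p(1),\qquad c_n=c(Z_n)+o_p(1). \tag{A.11}$$

We apply the central limit theorem for classes that change with $n$ (van der Vaart and Wellner, 1996, Theorem 2.11.23). Its conditions follow from (A.7):

- The envelope $s_n^{\alpha/2}|\ell|\,\omega_{L/s_n}$ is bounded in $L^2$.
- The envelope can exceed $\eta\sqrt n$ only if $|\ell(x)|>\eta n^{\alpha/2}/K$. Independence of $x$ and $\varepsilon$ then gives the Lindeberg condition.
- The squared $L^2$ distance between the summands at $t$ and $t'$ is at most $K|t-t'|^\alpha$.
- The bracketing numbers at radius $\eta\le1$ are at most $K\eta^{-2/\alpha}$, uniformly in $n$.

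The covariances of $H_n$ are bounded and equicontinuous. Every subsequence therefore has a further subsequence along which $H_n$ converges to a centered Gaussian process $H_\infty$ with continuous paths. By Step 3, $H_\infty$ is independent of $Z$.

Let $t\ne0$, and write $\varepsilon=(\varepsilon^{(1)},\varepsilon^{(2)})'$. Apply (A.3) to the vectors $(t/s_n,1)'$ and $(0,1)'$. On the event $\{|\varepsilon^{(2)}|\le1,\ t\varepsilon^{(1)}\ge3s_n\}$, the leading term is at least a fixed positive constant. For large $n$, this event has probability at least $|t|^\alpha s_n^{-\alpha}/K$. By (A.6), the remainder in (A.3) is $o(s_n^{-\alpha/2})$. Hence

$$\operatorname{Cov}H_\infty(t)\ge |t|^\alpha\,\Omega/K,$$

with $K$ not depending on the subsequence. So there is an $\eta>0$ for which $P\{Z\in\mathcal N,\ |c(Z)H_\infty(1/c(Z))|>2\eta\}$ has a positive lower bound common to all subsequential limits. Part 2 follows from (A.11) and the portmanteau theorem.

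**Step 6: Reordering.** If the stable response is last, Step 1 applies with $D_n=\operatorname{diag}(1,\dots,1,s_n^{-1})$ and shows that $U_n$ is tight. The matrix $\hat U=D_n^{-1}U_nD_n$ differs from $U_n$ only in that the off-diagonal entries of its last column are divided by $s_n$. So $\hat U$ is tight, and so is $\hat U^{-1}$ because $\det\hat U=1$. The bound (A.5), with $\hat U$ in place of $\hat A$, gives part 3. ∎

**Proof of Corollary 4.1.** The function $\rho_d$ decreases strictly on $(0,1)$ to the limit $-1/2$. Its zero $\alpha_d$ is $2-\sqrt2$ for $d=2$ and $2/3$ for $d\ge3$.

If $\gamma\ge\alpha_d$, then $P(|\varepsilon|>t)=o(t^{-\alpha_d})$, and part 1 gives consistency. If $\gamma\ge1$, then $\Delta_n=O_p(1)$, and Lemma 4.1 with (A.5) gives $\sqrt n$-consistency.

For the converses, note that $P_\alpha$ has a moment of order $\gamma$ whenever $\gamma<\alpha$. Apply part 2 with $\alpha\in(\gamma,\alpha_d)$ and with $\alpha\in(\gamma,1)$, respectively. ∎

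### A.6 Proof of Theorem 4.2

The center of the errors can be absorbed in the intercept. An upper triangular map with positive diagonal then makes them spherical. By Lemma 2.1, this does not change the standardized matrix in the theorem. So we assume spherical errors.

**Step 1: $\hat U$ is tight and insensitive to small relative changes of $\hat V$.** The law of $\hat V$ is invariant under orthogonal conjugation. Write $\hat V=O\operatorname{diag}(\lambda_1,\dots,\lambda_d)O'$ with $\lambda_1\ge\dots\ge\lambda_d$, choosing $O$ uniformly among the possible eigenbases. Then $O$ has the Haar distribution for every $n$.

Fix $j<d$, and let $m=d-j$ and $L=\operatorname{span}(e_{j+1},\dots,e_d)$. Let $\sigma$ be the least singular value of the block of $O$ in its last $m$ rows and first $m$ columns. Then $0<\sigma\le1$ almost surely, and the law of $\sigma$ does not depend on $n$. For $v\in L$,

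$$v'\hat Vv\ge\lambda_m\sigma^2|v|^2.$$

There is also a vector $\tilde u\in e_j+L$ orthogonal to the first $m$ columns of $O$, with $|\tilde u|\le2/\sigma$. It satisfies $\tilde u'\hat V\tilde u\le4\lambda_m/\sigma^2$.

The $j$th row $u_j$ of $\hat U$ lies in $e_j+L$ and is $\hat V$-orthogonal to $L$. So for every $u\in e_j+L$,

$$\lambda_m\sigma^2|u-u_j|^2\le u'\hat Vu-u_j'\hat Vu_j. \tag{A.12}$$

Taking $u=\tilde u$ gives $|u_j-\tilde u|\le2/\sigma^2$. Hence $\hat U$ and $\hat U^{-1}$ are tight, and (A.5) with $\hat U$ gives $\hat B_1=O_p(n^{-1/2})$.

Next suppose that $V^*$ satisfies

$$(1+\eta)^{-1}V^*\le c\hat V\le(1+\eta)V^* \tag{A.13}$$

for some $c,\eta>0$. The $j$th row $u_j^*$ of its unit factor minimizes $u'V^*u$ over $e_j+L$. Hence $(u_j^*)'\hat Vu_j^*\le(1+\eta)^2u_j'\hat Vu_j$, and (A.12) gives

$$|u_j^*-u_j|^2\le4\{(1+\eta)^2-1\}/\sigma^4. \tag{A.14}$$

**Step 2: $\hat U$ is determined by a vanishing fraction of the data.** Let $\mathcal I=\{i:|\varepsilon_i|>n^{1/4}\}$, so that $|\mathcal I|=o_p(n)$. Let $\mathcal F_n$ be generated by $\mathcal I$ and the pairs $(x_i,\varepsilon_i)$, $i\in\mathcal I$. Define the $\mathcal F_n$-measurable matrices

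$$\Delta^*=Q^{-1}n^{-1}\sum_{i\in\mathcal I}w_i\varepsilon_i',\qquad V^*=N(\Delta^*)\,V(C(\Delta^*))\,N(\Delta^*).$$

By symmetry, $n^{-1}\sum_{i\notin\mathcal I}w_i\varepsilon_i'$ has mean zero, and its variance is $O(n^{-1/2})$. Thus $\Delta_n=Q_n^{-1}Q\Delta^*+\Gamma_n$ with $\Gamma_n=o_p(1)$. The LS residuals are therefore

$$N(\Delta^*)C(\Delta^*)M_n\xi_i,\qquad M_n=\begin{pmatrix}I&-\Gamma_n'\\0&QQ_n^{-1}\end{pmatrix}=I+o_p(1).$$

Apply (A.1) on a compact neighborhood of $\{C:CC'=I\}$. It gives $V_n(C(\Delta^*)M_n)=V(C(\Delta^*))+o_p(1)$, and the eigenvalues of $V(C(\Delta^*))$ are bounded away from zero. So (A.13) holds with $\eta=o_p(1)$. By (A.14), the unit factor $U^*$ of $V^*$ satisfies $\hat U-U^*=o_p(1)$.

**Step 3: A conditional central limit theorem.** The rows of $\hat U$ are tight and have norm at least one. By Lemma 4.2 and Step 2,

$$\sqrt n\,\hat B_1\hat U'=(G_n(u_1^*),\dots,G_n(u_d^*))+o_p(1).$$

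The terms with $i\in\mathcal I$ contribute $o_p(1)$ to $G_n$, uniformly on compact sets. Indeed, they form a centered empirical process over a Euclidean class whose entropy bound does not depend on $n$. Its envelope $K|\ell(x)|1\{|\varepsilon|>n^{1/4}\}$ tends to zero in $L^2$.

Given $\mathcal F_n$, the remaining observations are iid, with the error law conditioned on $|\varepsilon|\le n^{1/4}$. Their summands have mean zero. Uniformly for $U^*$ in a compact set, these summands are bounded by $K|\ell(x_i)|$ and their covariance is

$$T(U^*)S(U^*)T(U^*)\otimes\Omega+o(1).$$

The Lindeberg theorem therefore applies conditionally on $\mathcal F_n$.

The functions $T$ and $S$ are continuous by Section A.3. Also $S(A)$ is nonsingular, because $A\varepsilon$, and hence its copula, has a density. We may thus standardize at $U^*$ and then replace $U^*$ by $\hat U$. Finally, $\hat U'T(\hat U)^{-1}=\hat A'T(\hat A)^{-1}$ and $S(\hat U)=S(\hat A)$. ∎

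### A.7 Proof of Theorem 4.3

Let $\bar x=\sum_jb_jx_j/\sum_jb_j$. Choose $i$ to maximize $b_i|x_i-\bar x|$, and call the maximum $m_0>0$. Let $\delta_i$ be the $i$th coordinate vector of $\mathbb R^n$. Suppose, for a contradiction, that $|\hat B_1|\le K_0$ under all changes of the $i$th row of $Y$ for which the estimate is defined.

**Step 1: Two limits.** Let $v=ke_1+e_d$ with $k$ a positive integer, and put $G=I-ke_1e_d'$. Then $G$ is upper triangular and $Gv=e_d$. Consider

$$Y^t=Y+t\delta_iv',\qquad Y^tG'=YG'+t\delta_ie_d'.$$

Divide the last column of $Y^tG'$ by $t$. By Lemma 2.1, this does not change the first $d-1$ columns of the estimate. Both as $t\to+\infty$ and as $t\to-\infty$, the rescaled data tend to the same matrix $Y^0$. Its first $d-1$ columns are those of $YG'$, and its last column is $\delta_i$.

Take any $d$ rows of the residual matrix $(I-H)Y^0$. By (G1) and A2, given $X$, their first $d-1$ columns have a joint density and their last column is a fixed nonzero vector. So these rows are almost surely linearly independent, for all $k$ at once. Hence Tyler's matrix and $\hat B_1$ are defined near $Y^0$ and continuous there. The first $d-1$ columns of $\hat B_1(Y^tG')$ thus have the same limit as $t\to+\infty$ and as $t\to-\infty$.

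Let $Y_d$ be the last column of $Y$. The last column of both $\hat B_1(Y^tG')$ and $\hat B_1(Y^t)$ is $W(Y_d+t\delta_i)$. It is bounded for large $|t|$ by supposition, and it does not depend on $k$. Let $\beta^+$ and $\beta^-$ be limits of it along sequences $t\to+\infty$ and $t\to-\infty$. Since $G^{-1}e_d=v$, the corresponding limits of $\hat B_1(Y^t)$ differ by $(\beta^+-\beta^-)v'$. Therefore $k|\beta^+-\beta^-|\le2K_0$ for every $k$, and so $\beta^+=\beta^-$.

**Step 2: The limits cannot agree.** Let $\Phi$ be the function (2.3) for $Y_d$ with case $i$ deleted. For bounded $\beta$ and large $|t|$, the pairs that contain $i$ contribute the gradient $-\operatorname{sgn}(t)g$, where

$$g=b_i\sum_jb_j(x_i-x_j),\qquad |g|=m_0\sum_jb_j.$$

The subdifferential has a closed graph, so $g\in\partial\Phi(\beta^+)$ and $-g\in\partial\Phi(\beta^-)$. Since $\beta^+=\beta^-$, the set $\partial\Phi(\beta^+)$ has diameter at least $2m_0\sum_jb_j$.

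On the other hand, only tied pairs contribute to this diameter. A tied pair $(j,l)$ contributes at most $2b_jb_l|x_j-x_l|\le4m_0$. By (G2) with $m=p+1$, there are at most $p(p+1)/2$ such pairs. Hence $\sum_jb_j\le p(p+1)$, a contradiction. ∎

### A.8 Proof of Theorem 4.4

Since the $o_j$ are orthonormal, $|\tilde B_1|\le\sqrt d\,\sup_{|u|=1}|W(Yu)|$. The first claim follows from Lemma 4.2.

For the second we use the standard argument for $L_1$ fits (He, Jurečková, Koenker and Portnoy, 1990). By the strong law for U-statistics, there is a $c>0$ such that almost surely, for all large $n$,

$$\sum_{i<j}b_ib_j|\beta'(x_i-x_j)|\ge3cn^2|\beta|\quad\text{for all }\beta.$$

By the Cauchy–Schwarz inequality, the pairs that meet a set of at most $\delta n$ cases contribute at most $2n^2|\beta|(\delta n^{-1}\sum_i|x_i|^2)^{1/2}$. This is at most $cn^2|\beta|$ for a small fixed $\delta$ and large $n$.

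Let $Y^*$ be obtained from $Y$ by changing these cases, and let $z=Y^*u$ with $|u|=1$. Write $y_i'$ for the rows of the original $Y$. By the triangle inequality, (2.3) at $\beta$ exceeds its value at zero by at least

$$cn^2|\beta|-2\sum_{i<j}|y_i-y_j|.$$

So $W(Y^*u)$ is bounded uniformly in $u$ and in the changed rows. ∎
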